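\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ws}{w^{\star}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Gradient Complexity of Optimal Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under restricted isometry, a poly-logarithmic number of gradient steps suffices to
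estimate a $k$-sparse vector at the minimax rate. We determine what happens when the
$n\times d$ design satisfies only the restricted eigenvalue condition, with constant
$\gamma\ge k^{-2}$. Up to logarithmic factors, $(k/\gamma)^{1/3}$ gradient evaluations are
then necessary and sufficient. The lower bound covers every parametrization and every step
size scheme, and it holds for correlated Gaussian designs. The upper bound comes from a new
multiplicative method that minimizes least squares over the unit $\ell_1$ ball with error
$O(\log^2 d/T^3)$ after $T$ gradients. We prove that this rate is optimal for deterministic
methods, including the logarithm. Finally, we show that access to the entries of the design
removes the obstruction. A stochastic method attains the minimax rate in
$\widetilde O(nd)$ time for every fixed $\gamma$, with no upper eigenvalue assumption. In the
same time it attains the oracle inequality of the lasso on any design with normalized
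columns, whenever that inequality is informative.
\end{abstract}

\section{Introduction}

In sparse linear regression one observes $y=X\ws+\xi$, where $X$ is an $n\times d$ design,
$\ws$ has at most $k$ non-zero entries and $\xi$ is noise of level $\sigma$. An ideal
procedure would achieve the minimax squared error $\sigma^2k\log(ed/k)/n$
\cite{RWY11} in $\widetilde O(nd)$ time, where $\widetilde O$ omits poly-logarithmic factors.

The statistical half of this goal needs little from $X$. If the columns are normalized, the
lasso achieves the minimax rate under the restricted eigenvalue (RE) condition
\cite{BRT,BLT}. This is a lower bound on curvature, and it allows strongly correlated
features. The usual guarantees for the computational half also need an upper bound on
curvature, such as restricted smoothness or the restricted isometry property (RIP)
\cite{ANWa,XZ}. Under RE alone, the curvature along a $k$-sparse direction can be of order
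$k$. This already happens for equicorrelated features.

Va\v{s}kevi\v{c}ius, Kanade and Rebeschini \cite{VKR} achieved both halves under the RIP by
implicit regularization. They run gradient descent on the parametrization
$w=u\odot u-v\odot v$, increase the step sizes coordinate by coordinate, and stop after
$\widetilde O(1)$ iterations. They then asked whether the RIP can be weakened to RE, and
reported encouraging experiments with correlated Gaussian designs. Their question has a
computational side that does not depend on their particular algorithm:
\begin{quote}
Under RE alone, how many gradient evaluations does optimal sparse recovery need? Can it still
be done in the time it takes to read the data?
\end{quote}

\subsection{Our Contributions}

We answer both questions.

\paragraph{Least Squares on the $\ell_1$ Ball.}
Accelerated mirror descent has error $O(R^2\log d/T^2)$ after $T$ gradients on a ball of radius
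$R$. We show that the optimal error of a deterministic method is
\[
  \Theta\Big(R^2\min\Big\{\frac1T,\ \frac{\log^2 d}{T^3}\Big\}\Big)
\]
whenever $d\gtrsim T^4$ (Theorems~\ref{thm:upper} and~\ref{thm:chain}). The cubic upper bound allows
any additional known convex term, so it applies to the lasso.

\paragraph{Gradient Complexity under RE.}
The minimax rate can be reached with $\widetilde O((k/\gamma)^{1/3})$ gradients
(Corollary~\ref{cor:minimax}). For $\gamma\ge k^{-2}$, every randomized method needs
$\Omega((k/\gamma)^{1/3})$ products with $X$ or $X\tp$, even if it is told the support
(Theorem~\ref{thm:lower}). So the poly-logarithmic iteration count of \cite{VKR} cannot be
extended to RE by any choice of parametrization, momentum or step sizes.

\paragraph{Nearly Linear Time under RE.}
If the entries of $X$ are accessible, $\widetilde O(d(n+k/\gamma))$ operations suffice. This is
$\widetilde O(nd)$ whenever the lasso's prediction bound is informative. The result is a special
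case of an oracle inequality that holds for every normalized design (Theorem~\ref{thm:oracle}).
Thus a statistically and computationally optimal algorithm exists under RE alone. In the worst
case, any method that relies on full gradients, at cost $nd$ each, is slower by a factor of about
$k^{1/3}$.

Like the method of \cite{VKR}, our algorithms update positive and negative parts
multiplicatively. Unlike it, they use an explicit penalty, which decreases along the path.

\subsection{Related Work}

\paragraph{Sparse Recovery.}
Oracle inequalities for the lasso are treated in \cite{BRT,BvdG,BLT}. Decreasing the penalty
geometrically and restarting an inner solver are standard devices \cite{XZ,RBA}. With an
accelerated inner solver they lead to about $\sqrt{k/\gamma}$ gradients under RE. Nearly linear
time is known when a subset of the rows satisfies the RIP \cite{KLLST}, and for $\ell_\infty$
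recovery with i.i.d.\ sub-Gaussian designs \cite{CLTZ}. Multistage stochastic mirror descent attains
sparse rates for bounded or light-tailed covariates \cite{ANWb,JKT}.

Our stochastic solver is assembled from known tools: exponentiated gradient updates \cite{KW},
variance reduction \cite{JZ} and the randomized Hadamard transform \cite{AC}. Related
non-Euclidean variance-reduced solvers appear in \cite{AZ,CJST}. What we add in this part is the
guarantee for all normalized designs.

\paragraph{Implicit Regularization.}
The sparse rates in \cite{VKR,ZYH,LNHW} assume the RIP or incoherence. Berthier \cite{Ber}
relates the averaged gradient flow to the lasso path for general designs. These works do not
address the number of gradients needed under RE.

\paragraph{Oracle Complexity.}
For general smooth convex functions on the $\ell_1$ ball, the rate $T^{-2}$ of
\cite{Nes05,Tseng} is optimal up to logarithms \cite{GN}. Our improvement therefore has to use
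the fact that the loss is quadratic.

The closest work is by Karmarkar, O'Carroll and Sidford \cite{KOSa,KOSb}. They solve
$\ell_2$--$\ell_1$ matrix games with $\widetilde O(\varepsilon^{-2/3})$ products with the matrix and
its transpose. This matches a deterministic lower bound of Kornowski and Shamir \cite{KS} up to
logarithms. We borrow their principle that a failed step should improve a model of the matrix.
Appendix~\ref{app:compare} compares the results. Randomized lower bounds for linear systems appear
in \cite{BHSW,DEM}, and our Lemma~\ref{lem:null} uses the Gaussian conditioning idea of \cite{BHSW}.

\section{Model and Algorithms}\label{sec:model}

Throughout, $d\ge2$. We call $X$ \emph{normalized} if each column has squared Euclidean norm at
most $n$, and we assume this in all upper bounds. For $v\in\R^n$ put
$\norm{v}_n^2=\norm{v}_2^2/n$. For a positive semidefinite matrix $B$ put $\norm{v}_B^2=v\tp Bv$.
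We write $\KL$ for relative entropy, and $\lesssim$ hides absolute constants. Define
\[
  \cL(w)=\tfrac12\norm{Xw-y}_n^2,\qquad F_\lambda(w)=\cL(w)+\lambda\norm{w}_1 .
\]
A \emph{gradient evaluation} returns $\nabla\cL(w)$ at a point chosen by the algorithm. It costs one
product with $X$ and one with $X\tp$. When we count gradients or products, work that does not touch
$X$ is free. When we count time, every real arithmetic operation is charged.

\begin{definition}[Restricted Eigenvalue Condition]
For $S\subseteq\{1,\dots,d\}$ let $\mathcal C(S)=\{v:\norm{v_{S^c}}_1\le3\norm{v_S}_1\}$. The
design satisfies $\mathrm{RE}(S,\gamma)$ if $\norm{Xv}_n^2\ge\gamma\norm{v}_2^2$ for all
$v\in\mathcal C(S)$.
\end{definition}

Let $K_S\in[0,\infty]$ be the supremum of $\norm{v_S}_1^2/\norm{Xv}_n^2$ over non-zero
$v\in\mathcal C(S)$, with $K_\emptyset=0$. For non-empty $S$, the condition $\mathrm{RE}(S,\gamma)$ implies
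$K_S\le|S|/\gamma$, $\gamma\le1$ and $|S|\le n$.

We allow $y=\mu+\xi$ with an arbitrary mean $\mu\in\R^n$. The noise enters only through the
following condition, with parameters $\lambda>0$ and $k\in\{1,\dots,d\}$:
\begin{equation}\label{eq:noise}
  \tfrac1n\ip{\xi}{Xv}\le\tfrac\lambda4\big(\norm{v}_1+\sqrt k\,\norm{Xv}_n\big)
  \quad\text{for all }v\in\R^d .
\end{equation}
It holds if $\lambda\ge4\norm{X\tp\xi/n}_\infty$. For independent centered $\sigma^2$-sub-Gaussian
entries, it holds with probability at least $1-(ed)^{-2}$ when
$\lambda=16\sigma\sqrt{\log(ed/k)/n}$ (Lemma~\ref{lem:noise}). The usual oracle bound for the lasso,
at a comparator $\bar w$ and a set $S$, is of the order of
\[
  \cE_\lambda(\bar w,S)=\norm{X\bar w-\mu}_n^2+\lambda\norm{\bar w_{S^c}}_1+\lambda^2(K_S+k).
\]

We parametrize the ball $\{w:\norm{w-w^\circ}_1\le R\}$ by probability vectors
$p=(p^+,p^-)\in\R^{2d}$ through
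\[
  w(p)=w^\circ+R(p^+-p^-).
\]
Given a convex function $\psi:\R^d\to\R$, put
\[
  f(p)=\cL(w(p))/R^2,\qquad h(p)=\psi(w(p))/R^2,\qquad F=f+h .
\]
The Hessian $H$ of $f$ is positive semidefinite, and $H_{ii}\le1$. Our first algorithm minimizes $F$
while building a lower approximation $B$ of $H$.

\begin{algorithm}\label{alg:det}
Given $T$, let $\Lambda=\log(2ed)$ and $\beta=32\Lambda/T$. Start from $A=0$, $B=0$ and uniform
$x=z$. Repeat the following steps $T$ times and return $w(x)$.
\begin{enumerate}
\item For $a>0$ let $c_a=(Ax+az)/(A+a)$ and
\begin{align*}
 \ell_a(p)&=f(c_a)+\ip{\nabla f(c_a)}{p-c_a}+\tfrac12\norm{p-c_a}_B^2+h(p),\\
 z_a&=\operatorname*{argmin}_p\ \{a\,\ell_a(p)+\KL(p\|z)\},
\end{align*}
where $p$ ranges over probability vectors. Let $\bar a>0$ solve $\beta\bar a^2=A+\bar a$. If
$\KL(z_{\bar a}\|z)\le\beta/4$, take $a=\bar a$ (a \emph{full} step). Otherwise take $a<\bar a$ with
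$\beta/8\le\KL(z_a\|z)\le\beta/4$ (a \emph{short} step).
\item Evaluate $\nabla f(z_a)$. Put $s=z_a-z$ and
$q=\nabla f(z_a)-\nabla f(z)-Bs=(H-B)s$.
\item If $\ip sq\le\beta\,\KL(z_a\|z)$, \emph{accept}: set
$x\leftarrow(Ax+az_a)/(A+a)$, $z\leftarrow z_a$ and $A\leftarrow A+a$.
\item Otherwise \emph{reject}: with $g=q/\sqrt{\ip sq}$, set
\[
  B\leftarrow B+gg\tp,\qquad z_i\leftarrow\frac{z_ie^{-g_i^2}}{\sum_jz_je^{-g_j^2}},
\]
and evaluate $\nabla f$ at the new $z$.
\end{enumerate}
\end{algorithm}

Since $\nabla f$ is affine, the gradients at $x$ and $c_a$ are combinations of gradients already
computed. The constant $f(c_a)$ does not affect $z_a$. Hence step~1 needs no access to $X$. The short
step exists because $z_a$ is continuous in $a$ and tends to $z$ as $a\to0$.

The second algorithm samples rows after mixing them. Pad $X$ with zero rows until the number of rows
$n'\le2n$ is a power of two. Let $W$ be the $n'\times n'$ Walsh--Hadamard matrix with entries $\pm1$, let
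$D$ be a diagonal matrix of independent random signs, and put $\tilde X=WDX/\sqrt n$. This is computed
once, in time $O(nd\log(2n))$. For a failure probability $\delta\in(0,1/2]$, let $b^2=2\log(8nd/\delta)$.

\begin{algorithm}\label{alg:stoch}
Given a penalty level $\nu$ and $\varepsilon>0$, let $\eta=1/(2000b^2)$ and
$M=\lceil16R^2\log(2d)/(\eta\varepsilon)\rceil$. Compute $\nabla\cL(w^\circ)$ and let $p_1$ be uniform.
For $t=1,\dots,M$, put $w_t=w(p_t)$, draw a uniformly random row $\tilde x_t$ of $\tilde X$, and set
\[
 g_t=\nabla\cL(w^\circ)+\tilde x_t\ip{\tilde x_t}{w_t-w^\circ}+\nu\operatorname{sign}(w_t),\qquad
 p^\pm_{t+1,j}\propto p^\pm_{t,j}\,e^{\mp\eta g_{t,j}/R}.
\]
Return the average of $w_1,\dots,w_M$.
\end{algorithm}

Either solver can be used inside the following path.

\begin{algorithm}\label{alg:path}
Given $\lambda>0$ and $K\ge1$, let $J$ be the least positive integer with
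$2^J\lambda\ge\norm{\nabla\cL(0)}_\infty$, and let $I=6+\lceil\log_2K\rceil$. Start from $w=0$. For
$\nu=2^{J-1}\lambda,\dots,2\lambda,\lambda$, and within each $\nu$ for
$\varepsilon=2^I\nu^2,\dots,4\nu^2,2\nu^2$, put $w^\circ=w$ and $R=24\varepsilon/\nu$, and do the following.
\begin{enumerate}
\item In the \emph{deterministic version}, run Algorithm~\ref{alg:det} with $\psi=\nu\norm{\cdot}_1$ and
$T=\lceil(1024\Lambda^2R^2/\varepsilon)^{1/3}\rceil$. In the \emph{stochastic version}, make
$\lceil22\log(2IJ/\delta)\rceil$ independent runs of Algorithm~\ref{alg:stoch}.
\item Replace $w$ by the point with the least value of $F_\nu$ among $w^\circ$ and the outputs.
\end{enumerate}
Return the final point $\hat w$.
\end{algorithm}

Values of $F_\nu$ can be compared using gradients, because
$\cL(w)-\cL(0)=\frac12\ip{\nabla\cL(w)+\nabla\cL(0)}{w}$. The number of levels is logarithmic:
$J\lesssim\log(2+\norm y_n/\lambda)$.

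\section{Main Results}

The first two theorems concern optimization only and make no statistical assumption.

\begin{theorem}\label{thm:upper}
For every normalized $X$, every $y$ and every convex $\psi:\R^d\to\R$, Algorithm~\ref{alg:det} uses at
most $2T+1$ gradient evaluations and returns a point $w$ of the ball with
\[
  (\cL+\psi)(w)-\min_{\norm{v-w^\circ}_1\le R}(\cL+\psi)(v)\le\frac{512\,R^2\log^2(2ed)}{T^3}.
\]
\end{theorem}

\begin{theorem}\label{thm:chain}
Let $T\ge1$, $d\ge2^{12}(T+1)^4$ and $R>0$. For every deterministic algorithm that evaluates
$(\cL,\nabla\cL)$ at $T$ points and returns $\hat w$, there are a normalized $X$ and a vector $y$ with
\[
  \cL(\hat w)-\min_{\norm v_1\le R}\cL(v)\gtrsim R^2\min\Big\{\frac1T,\frac{\log^2d}{T^3}\Big\}.
\]
\end{theorem}

The Frank--Wolfe method has error $O(R^2/T)$ \cite{Jaggi}. Together with Theorem~\ref{thm:upper}, this
shows that Theorem~\ref{thm:chain} is sharp up to an absolute constant. We next turn to estimation.

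\begin{theorem}[Oracle Inequality for Every Design]\label{thm:oracle}
Let $X$ be normalized and assume \eqref{eq:noise}. Fix $\bar w$ and $S$ with
$\cE_\lambda(\bar w,S)\le K\lambda^2$, and consider the bound
\begin{equation}\label{eq:oracle}
  \norm{X\hat w-\mu}_n^2+\lambda\norm{\hat w-\bar w}_1\le24\,\cE_\lambda(\bar w,S).
\end{equation}
\begin{enumerate}
\item The deterministic version of Algorithm~\ref{alg:path} satisfies \eqref{eq:oracle} and uses
$O(J(K\log^2d)^{1/3})$ gradient evaluations.
\item The stochastic version satisfies \eqref{eq:oracle} with probability at least $1-\delta$ and runs in
time $O(Jd(n+K)\log^3(ndKJ/\delta))$.
\end{enumerate}
\end{theorem}

The parameter $K$ is a computational budget, and overestimating it does not weaken the bound. In the
stochastic version one can always take $K=n$, which gives time $\widetilde O(nd)$. With sub-Gaussian noise
and the value of $\lambda$ given after \eqref{eq:noise}, this choice covers every comparator with
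$\cE_\lambda\le256\sigma^2\log(ed/k)$. Larger oracle bounds are uninformative, since $y$ itself estimates
$\mu$ with mean squared error at most $\sigma^2$. If we also take $k=1$, the algorithm needs no knowledge of
the sparsity or of any eigenvalue. The case $S=\emptyset$ gives the lasso's slow rate.

\begin{corollary}[Noiseless Recovery]\label{cor:noiseless}
Let $y=X\ws$, where $\ws$ is supported in a set $S$ of size $k$ and $\mathrm{RE}(S,\gamma)$ holds. Take
$K=2k/\gamma$ and $\lambda=\epsilon/(24K)$. Then $\norm{\hat w-\ws}_1\le\epsilon$, at the costs and with the
probabilities of Theorem~\ref{thm:oracle}. The accuracy $\epsilon$ enters the costs only through $J$.
\end{corollary}

\begin{corollary}[Minimax Rates under RE]\label{cor:minimax}
Let $y=X\ws+\xi$ with $\ws$ and $X$ as in Corollary~\ref{cor:noiseless}, and let $\xi$ have independent
centered $\sigma^2$-sub-Gaussian entries. Take $K=2k/\gamma$ and $\lambda=16\sigma\sqrt{\log(ed/k)/n}$. Then
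\[
 \norm{X(\hat w-\ws)}_n^2\lesssim\frac{\sigma^2k\log(ed/k)}{\gamma n},\qquad
 \norm{\hat w-\ws}_2^2\lesssim\frac{\sigma^2k\log(ed/k)}{\gamma^3n}.
\]
The deterministic version achieves this with probability at least $1-(ed)^{-2}$, using
$\widetilde O((k/\gamma)^{1/3})$ gradients. The stochastic version achieves it with probability at least
$1-(ed)^{-2}-\delta$, in time $\widetilde O(d(n+k/\gamma))$.
\end{corollary}

For fixed $\gamma$ these are the minimax rates, and the time is $\widetilde O(nd)$ because $k\le n$. The
next theorem shows that the number of gradients cannot be improved beyond logarithms.

\begin{theorem}[Lower Bound under RE]\label{thm:lower}
There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $\tau>0$,
$0<\gamma\le2^{-8}$, $k\le d$ and $n\ge C(k/\gamma)\log d$, and let $m$ be an integer with
\[
  200\le m\le\min\{k,\ c(k/\gamma)^{1/3}\}.
\]
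There is a distribution of pairs $(X,\ws)$, with $\ws$ supported in $\{1,\dots,k\}$, such that the following
holds for any noise $\xi$ independent of the pair. If a randomized algorithm sees $y=X\ws+\xi$, makes at most
$m/200$ adaptive products with $X$ or $X\tp$, and returns $\hat w$, then with probability at least $3/4$ all of
the following hold:
\begin{enumerate}
\item $X$ is normalized and satisfies $\mathrm{RE}(S,\gamma)$ for every $S$ of size $k$;
\item $\norm{Xv}_n^2\le C\gamma m^2\norm v_2^2$ for every $k$-sparse $v$;
\item $\tau\le\norm{\ws}_2\le300\tau$ and $\norm{\hat w-\ws}_2^2\ge\frac12\norm{\ws}_2^2$.
\end{enumerate}
The rows of $X$ are i.i.d.\ Gaussian, conditionally on a random covariance matrix.
\end{theorem}

Take $\tau^2$ to be a large multiple of the squared $\ell_2$ bound in Corollary~\ref{cor:minimax}. Then the
algorithm in Theorem~\ref{thm:lower} misses that bound. On the same instances, Algorithm~\ref{alg:path}
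attains it with $J=O(\log(k/\gamma))$. Hence, for $k^{-2}\le\gamma\le2^{-8}$, the gradient complexity of
optimal sparse recovery under RE is $(k/\gamma)^{1/3}$ up to logarithmic factors.

By the chain rule, a gradient step on $\theta\mapsto\cL(w(\theta))$ needs two products, whatever the
parametrization $w(\theta)$. So Theorem~\ref{thm:lower} applies to full-gradient implicit regularization
schemes, including those with data-driven coordinate-wise step sizes.

The last result interpolates between restricted isometry ($\rho=O(1)$) and RE alone ($\rho=k$).

\begin{corollary}[Dependence on the Upper Eigenvalue]\label{cor:rho}
Fix $\gamma\le2^{-8}$ and let constants depend on it. In the setting of Corollary~\ref{cor:minimax}, suppose
also that $\norm{Xv}_n^2\le\rho\norm v_2^2$ for all $k$-sparse $v$, with $\rho\ge1$ known. Then
$\widetilde O(\min\{\sqrt\rho,k^{1/3}\})$ gradients suffice for the minimax rate. Conversely, for
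$n\ge C(k/\gamma)\log d$, the worst case requires $\Omega(\min\{\sqrt\rho,k^{1/3}\})$ gradients once this
minimum exceeds a constant.
\end{corollary}

\section{Proof Sketch}

We prove Theorem~\ref{thm:upper} in full and then outline the other arguments. Their complete proofs are in
the appendix.

Accepted steps are analyzed as in \cite{Tseng}, and short steps are charged to the distance they travel, as in
\cite{MS}. The difficulty is to bound the number of rejections. Each rejection removes a definite amount of
curvature from $H-B$, as weighted by the current $z$. But $z$ moves, so it could keep finding new curvature.
The reweighting by $e^{-g_i^2}$ prevents this. It treats $g_i^2$ as a loss suffered by coordinate $i$. The
total loss of any coordinate is at most $H_{ii}\le1$, so the total loss of $z$ is $O(\log d)$. The update
resembles second-order corrections in online learning \cite{HK}.

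\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $0\preceq B\preceq H$ throughout. If this holds before a rejection, the Cauchy--Schwarz
inequality gives
\[
 \ip gv^2=\frac{(v\tp(H-B)s)^2}{\norm s_{H-B}^2}\le\norm v_{H-B}^2\quad\text{for all }v .
\]
Hence $B+gg\tp\preceq H$. Taking $v=e_i$ also gives $g_i^2\le1$.

Let $u$ minimize $F$ over probability vectors, and define
\[
  \Phi=A\,(F(x)-F(u))+\KL(u\|z)+\sum_iu_i(H-B)_{ii}.
\]
All three terms are non-negative, and initially $\Phi\le\log(2d)+1=\Lambda$. Consider one iteration, and write
$\kappa=\KL(z_a\|z)\le\beta/4$.

\emph{Accepted steps.} The function $\ell_a$ is convex and
$F(p)=\ell_a(p)+\frac12\norm{p-c_a}_{H-B}^2\ge\ell_a(p)$. The minimizer $z_a$ has positive entries, and its
optimality condition gives the three-point inequality
\[
  a\ell_a(z_a)+\kappa\le a\ell_a(u)+\KL(u\|z)-\KL(u\|z_a).
\]
The new point $x'$ satisfies $x'-c_a=as/(A+a)$. Also $a^2/(A+a)\le1/\beta$, because $a\le\bar a$. Using the
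acceptance test $\norm s_{H-B}^2\le\beta\kappa$, we obtain
\begin{align*}
 (A+a)F(x')&\le A\ell_a(x)+a\ell_a(z_a)+\frac{a^2}{2(A+a)}\norm s_{H-B}^2\\
 &\le AF(x)+aF(u)+\KL(u\|z)-\KL(u\|z_a)-\kappa/2 .
\end{align*}
So $\Phi$ decreases by at least $\kappa/2$. For a short step this is at least $\beta/16$.

\emph{Rejected steps.} Here $s\neq0$, so $\kappa>0$, and $\ip gs=\sqrt{\ip sq}>\sqrt{\beta\kappa}$. Put
$V=\sum_iz_ig_i^2$ and $\theta=2\sqrt{\kappa/\beta}\le1$. The variational formula for relative entropy and the
bound $e^t\le1+t+t^2$ for $t\le1$ give
\[
  \theta\ip g{z_a}\le\kappa+\log\sum_iz_ie^{\theta g_i}\le\kappa+\theta\ip gz+\theta^2V .
\]
Hence $2\kappa<\theta\ip gs\le\kappa+4\kappa V/\beta$, which means that $V>\beta/4$.

The reweighting changes $\KL(u\|z)$ by $\sum_iu_ig_i^2+\log\sum_iz_ie^{-g_i^2}$. The update of $B$ changes the
last term of $\Phi$ by $-\sum_iu_ig_i^2$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the total change in $\Phi$ is at most
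$-V/2\le-\beta/8$.

\emph{Counting.} At most $16\Lambda/\beta=T/2$ iterations are rejections or short steps. So at least $T/2$ are
accepted full steps. Each of these increases $\sqrt A$ by at least
$\bar a/(2\sqrt{A+\bar a})=1/(2\sqrt\beta)$. At the end $A\ge T^2/(16\beta)$, and therefore
\[
  F(x)-F(u)\le\Lambda/A\le512\Lambda^2/T^3 .
\]
Multiplying by $R^2$ proves the bound. The algorithm uses one initial gradient and at most two per iteration.
\end{proof}

\paragraph{The Logarithmic Factor.}
Theorem~\ref{thm:chain} uses the classical chain quadratic \cite{Nes04}, with its variables hidden in nested sets
of columns. After each query, an adversary discards a fraction $\theta$ of the remaining columns, chosen so that
it splits every previous query in the same proportion. The supply of $d$ columns allows
$\theta\asymp(\log d)/T$, and the resulting error is of order $\theta^2/T$.

\paragraph{From Optimization to Estimation.}
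Above the statistical level, an objective gap $\varepsilon$ at penalty $\nu$ confines the comparator to an
$\ell_1$ ball of radius $R\asymp\varepsilon/\nu$. Halving the penalty keeps $\varepsilon\lesssim K\nu^2$. Every
subproblem thus has $R^2/\varepsilon\lesssim K$. It takes about $K^{1/3}$ full gradients, or about $K$ stochastic
steps of cost $O(d)$.

\paragraph{The Obstruction under RE.}
Finding the null vector of an $(m-1)\times m$ Gaussian matrix takes $\Omega(m)$ products. Add one more Gaussian row
and rescale so that the smallest squared singular value is of order $\gamma$. The Gram matrix then has trace of order
$\gamma m^3$. This trace can be spread over $k$ normalized columns when $m^3\lesssim k/\gamma$.

\section{Further Improvements}

\textbf{Logarithmic Factors.}
Theorem~\ref{thm:chain} is sharp for deterministic methods. For randomized methods, Theorem~\ref{thm:lower} with
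$d=k=m$, $\gamma\asymp m^{-2}$ and $\xi=0$ gives the lower bound $\Omega(R^2/T^3)$ on the optimization error. We do
not know whether randomization removes the factor $\log^2d$. The logarithms in the complexity under RE are also
open.

\textbf{Memory and Arithmetic.}
Algorithm~\ref{alg:det} stores up to $T$ vectors and solves explicit convex programs between gradients. We have
bounded only its accesses to the data. It would be interesting to know whether a method with $\widetilde O(d)$
memory can use fewer than $\sqrt{k/\gamma}$ gradients. We have not tried to optimize constants.

\textbf{Removing the Penalty.}
Theorem~\ref{thm:lower} shows that an implicit regularization method that is computationally optimal under RE must
use more than full gradients. Theorem~\ref{thm:oracle} suggests stochastic gradient descent on
$u\odot u-v\odot v$ with mixed rows as a candidate. We have not analyzed that method.

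\begin{thebibliography}{99}\small
\bibitem{ANWa} A.~Agarwal, S.~Negahban and M.~Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Annals of Statistics}, 2012.
\bibitem{ANWb} A.~Agarwal, S.~Negahban and M.~Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS}, 2012.
\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM Journal on Computing}, 2009.
\bibitem{AZ} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{JMLR}, 2018.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 1981.
\bibitem{BLT} P.~Bellec, G.~Lecu\'e and A.~Tsybakov. Slope meets lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 2018.
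\bibitem{Ber} R.~Berthier. Diagonal linear networks and the lasso regularization path. arXiv:2509.18766, 2025.
\bibitem{BRT} P.~Bickel, Y.~Ritov and A.~Tsybakov. Simultaneous analysis of lasso and Dantzig selector. \emph{Annals of Statistics}, 2009.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{BvdG} P.~B\"uhlmann and S.~van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.
\bibitem{CJST} Y.~Carmon, Y.~Jin, A.~Sidford and K.~Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
\bibitem{CLTZ} Z.~Chen, J.~Li, K.~Tian and Y.~Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
\bibitem{DEM} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
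\bibitem{HK} E.~Hazan and S.~Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. \emph{Machine Learning}, 2010.
\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{JKT} A.~Juditsky, A.~Kulunchakov and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Information and Inference}, 2023.
\bibitem{KOSa} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
\bibitem{KOSb} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv preprint, 2026.
\bibitem{KLLST} J.~Kelner, J.~Li, A.~Liu, A.~Sidford and K.~Tian. Semi-random sparse recovery in nearly-linear time. \emph{COLT}, 2023.
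\bibitem{KW} J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 1997.
\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. \emph{COLT}, 2025.
\bibitem{LNHW} J.~Li, T.~Nguyen, C.~Hegde and R.~Wong. Implicit sparse regularization: the impact of depth and early stopping. \emph{NeurIPS}, 2021.
\bibitem{MS} R.~Monteiro and B.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 2013.
\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Nes05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 2005.
\bibitem{RWY10} G.~Raskutti, M.~Wainwright and B.~Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{JMLR}, 2010.
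\bibitem{RWY11} G.~Raskutti, M.~Wainwright and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 2011.
\bibitem{RBA} V.~Roulet, N.~Boumal and A.~d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. \emph{Information and Inference}, 2020.
\bibitem{SST} A.~Sankar, D.~Spielman and S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 2006.
\bibitem{Tseng} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{VKR} T.~Va\v{s}kevi\v{c}ius, V.~Kanade and P.~Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019. arXiv:1909.05122.
\bibitem{XZ} L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM Journal on Optimization}, 2013.
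\bibitem{ZYH} P.~Zhao, Y.~Yang and Q.-C.~He. High-dimensional linear regression via implicit regularization. \emph{Biometrika}, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:chain} proves Theorem~\ref{thm:chain}. Appendix~\ref{app:oracle} proves
Theorem~\ref{thm:oracle}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. The corollaries are proved in
Appendix~\ref{app:cor}. Appendix~\ref{app:compare} compares our results with those for matrix games.

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

By rescaling we may take $R=1$. Denote the queries by $v_1,\dots,v_T$ and the output by $v_q$, where $q=T+1$. Put
\[
  m=2q,\qquad\theta=\min\{1/4,\ (\log d)/(8m)\}.
\]
The assumption on $d$ gives $\sqrt d\ge16m^2$ and $\theta\ge1/(8m)$. In particular $\theta\sqrt d\ge2m$.

\paragraph{Splitting the Columns.}
We construct vectors $\mathbf 1=r_1\ge r_2\ge\dots\ge r_m\ge0$ in $\R^d$. Given $r_t$, let
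$P_t=\{i:r_{t,i}=1\}$. Outside $P_t$ set $r_{t+1}=(1-\theta)r_t$. On $P_t$, let $r_{t+1}$ be a vertex of the polytope
\[
 \Big\{r\in[0,1]^{P_t}:\ \sum_{i\in P_t}r_iv_i=(1-\theta)\sum_{i\in P_t}v_i
 \ \text{ for all }v\in\{\mathbf 1,v_1,\dots,v_{\min(t,q)}\}\Big\}.
\]
The polytope contains the constant vector $1-\theta$, so it has a vertex. As in \cite{BF}, a vertex has at most
$q+1\le m$ fractional entries, one for each equality constraint. By the constraint for $v=\mathbf 1$, it has at least
$(1-\theta)|P_t|-m$ ones and at least $\theta|P_t|-m$ zeros.

If $|P_t|\ge\sqrt d$, the vertex therefore has a zero entry, and
$|P_{t+1}|\ge(1-2\theta)|P_t|\ge e^{-4\theta}|P_t|$. Since $de^{-4\theta m}\ge\sqrt d$, induction shows that
$|P_t|\ge\sqrt d$ for all $t\le m$.

Call $(\ip{r_t}w)_{t\le m}$ the \emph{profile} of $w$, and call $(\mathbb I\{t\le j\})_{t\le m}$ the $j$th
\emph{step}. The convex hull of the $m$ steps consists of all non-negative non-increasing sequences that start at
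$1$. We have shown two facts.
\begin{enumerate}
\item[(a)] The profile of each basis vector $e_i$ is a convex combination of steps.
\item[(b)] Each step is the profile of some $e_i$. For $j<m$ take a zero of $r_{j+1}$ in $P_j$, and for $j=m$ take
any $i\in P_m$.
\end{enumerate}

\paragraph{The Objective.}
For $1\le t<m$ put $h_t=r_{t+1}-(1-\theta)r_t$ and $\zeta_t(w)=\ip{h_t}w$. By construction,
$\zeta_t(v_j)=0$ whenever $j\le t$. With the constants $\zeta_0=\theta$ and $\zeta_m=0$, define
\[
  \cL(w)=\frac14\sum_{t=1}^m\big(\zeta_t(w)-\zeta_{t-1}(w)\big)^2 .
\]
This equals $\frac12\norm{Xw-y}_n^2$ for $n=m$ and $y=\sqrt{n/2}\,\theta e_1$, where the rows of $X/\sqrt{n/2}$ are
\[
  h_1,\quad h_2-h_1,\quad\dots,\quad h_{m-1}-h_{m-2},\quad-h_{m-1}.
\]

The vector $Xw$ is a linear function of the profile of $w$. For the $j$th step, the values $\zeta_1,\dots,\zeta_{m-1}$
equal $\theta$ before position $j$, equal $-(1-\theta)$ at position $j$, and vanish afterwards. So the non-zero entries
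of $Xw/\sqrt{n/2}$ have absolute values $(\theta,1,1-\theta)$ if $1<j<m$, $(1-\theta,1-\theta)$ if $j=1$, and
$(\theta,\theta)$ if $j=m$. In each case the squared norm is at most $2$. By (a) and convexity, $X$ is normalized.

The construction can be carried out while the algorithm runs. At the query $v_j$, all $\zeta_t$ with $t\ge j$ vanish.
So the value and the gradient of $\cL$ at $v_j$ depend only on $h_1,\dots,h_j$, which are determined by
$v_1,\dots,v_j$.

\paragraph{The Gap.}
Since $\zeta_q(v_q)=0$, the Cauchy--Schwarz inequality gives $\cL(v_q)\ge\theta^2/(4q)$.

By (b), for each $j\le m$ there is a probability vector with profile $((1-\theta)^{\max(t-j,0)})_{t\le m}$. It has
$\zeta_t=\theta\,\mathbb I\{t<j\}$. The average of these $m$ vectors has $\zeta_t=\theta(1-t/m)$, so its loss is
$\theta^2/(4m)$. The optimization error is thus at least $\theta^2/(8q)$, which is the claimed bound.\qed

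\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Fix $\bar w$ and $S$. For $\nu\ge\lambda$ write $\cE_\nu=\cE_\nu(\bar w,S)$ and
$\gap_\nu(w)=F_\nu(w)-F_\nu(\bar w)$. Condition \eqref{eq:noise} remains true with $\nu$ in place of $\lambda$. The
ratio $\cE_\nu/\nu^2$ is non-increasing in $\nu$, so
\begin{equation}\label{eq:scale}
  \nu^2\le k\nu^2\le\cE_\nu\le K\nu^2,\qquad\cE_{2\nu}\le4\cE_\nu .
\end{equation}

\subsection{The Key Lemmas}

The first lemma is the usual basic inequality for the lasso, stated for arbitrary points.

\begin{lemma}\label{lem:growth}
For all $w$ and all $\nu\ge\lambda$,
\[
  \norm{Xw-\mu}_n^2+\nu\norm{w-\bar w}_1\le4\,\gap_\nu(w)+20\,\cE_\nu .
\]
\end{lemma}

\begin{proof}
Let $v=w-\bar w$, $P=\norm{Xw-\mu}_n$ and $\bar P=\norm{X\bar w-\mu}_n$. Then
\[
 \gap_\nu(w)=\tfrac12P^2-\tfrac12\bar P^2-\tfrac1n\ip\xi{Xv}+\nu(\norm w_1-\norm{\bar w}_1).
\]
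We have $\norm w_1-\norm{\bar w}_1\ge\norm{v_{S^c}}_1-\norm{v_S}_1-2\norm{\bar w_{S^c}}_1$. With \eqref{eq:noise} this
gives
\[
 \gap_\nu(w)\ge\tfrac12P^2-\tfrac12\bar P^2-2\nu\norm{\bar w_{S^c}}_1+\tfrac\nu4\norm v_1
 -\tfrac\nu2\big(3\norm{v_S}_1-\norm{v_{S^c}}_1\big)-\tfrac\nu4\sqrt k\,\norm{Xv}_n .
\]
The expression in parentheses is negative outside $\mathcal C(S)$, and at most $3\sqrt{K_S}\norm{Xv}_n$ inside it. So
the last two terms together are at least $-\alpha(P+\bar P)$, where $\alpha=\nu(\frac32\sqrt{K_S}+\frac14\sqrt k)$.
Finally, $\alpha(P+\bar P)\le\frac14P^2+\frac14\bar P^2+2\alpha^2$ and $2\alpha^2\le5\nu^2(K_S+k)$. Hence
$\gap_\nu(w)\ge\frac14P^2+\frac\nu4\norm v_1-5\cE_\nu$.
\end{proof}

Call an inner step of Algorithm~\ref{alg:path} \emph{active} if $\cE_\nu<\gap_\nu(w^\circ)\le\varepsilon$. In an active
step, Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:active}
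  \norm{Xw^\circ-\mu}_n^2\le24\varepsilon,\qquad\norm{w^\circ-\bar w}_1\le24\varepsilon/\nu=R .
\end{equation}

\begin{lemma}\label{lem:stoch}
Suppose that every entry of $\tilde X$ is at most $b$ in absolute value. In an active step, one run of
Algorithm~\ref{alg:stoch} returns a point with $\gap_\nu\le\varepsilon/2$ with probability at least $1/22$.
\end{lemma}

\begin{proof}
Since $\tilde X\tp\tilde X/n'=X\tp X/n$, the conditional mean of $g_t$ is a subgradient of $F_\nu$ at $w_t$. By
\eqref{eq:active}, $\bar w=w(\bar p)$ for some probability vector $\bar p$. Hoeffding's lemma gives
\[
 \KL(\bar p\|p_{t+1})-\KL(\bar p\|p_t)\le-\frac\eta{R^2}\ip{g_t}{w_t-\bar w}+\frac{\eta^2}{2R^2}\norm{g_t}_\infty^2 .
\]
Let $\bar G=M^{-1}\sum_t\E\,\gap_\nu(w_t)$. Summing and taking expectations, we get
\begin{equation}\label{eq:regret}
 \bar G\le\frac{R^2\log(2d)}{\eta M}+\frac\eta{2M}\sum_{t=1}^M\E\norm{g_t}_\infty^2 .
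\end{equation}

Applying \eqref{eq:noise} to $v=\pm e_j$ gives $\norm{X\tp\xi/n}_\infty\le\nu\sqrt k/2$. By \eqref{eq:scale},
$\nu\sqrt k\le\sqrt\varepsilon$. With \eqref{eq:active} it follows that
$\norm{\nabla\cL(w^\circ)}_\infty+\nu\le(\sqrt{24}+\frac32)\sqrt\varepsilon$. Lemma~\ref{lem:growth} and
\eqref{eq:active} also give
\[
 \norm{X(w_t-w^\circ)}_n^2\le2\norm{Xw_t-\mu}_n^2+48\varepsilon\le8\,\gap_\nu(w_t)+88\varepsilon .
\]
Since $b\ge1$, we conclude that
\[
 \E\big[\norm{g_t}_\infty^2\,\big|\,w_t\big]\le82\varepsilon+2b^2\norm{X(w_t-w^\circ)}_n^2
 \le b^2\big(16\,\gap_\nu(w_t)+258\varepsilon\big).
\]
Now \eqref{eq:regret} gives $\bar G\le\varepsilon/16+(8\bar G+129\varepsilon)/2000$, so $\bar G\le\varepsilon/4$.

By convexity, the output has expected gap at most $\varepsilon/4$. By Lemma~\ref{lem:growth},
$\gap_\nu+5\varepsilon$ is non-negative. Markov's inequality shows that the gap exceeds $\varepsilon/2$ with
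probability at most $5.25/5.5=21/22$.
\end{proof}

\subsection{Correctness and Cost}

\paragraph{Active Steps Succeed.}
We claim that every active step ends with $\gap_\nu(w)\le\varepsilon/2$. In the deterministic version this follows
from \eqref{eq:active}, Theorem~\ref{thm:upper} and the choice of $T$.

In the stochastic version, each entry of $\tilde X$ is a sum of independent signs whose squared coefficients add up to
at most $1$. By Hoeffding's inequality, all entries are at most $b$ in absolute value except with probability
$4nd\,e^{-b^2/2}=\delta/2$. Given this event and the past, Lemma~\ref{lem:stoch} shows that an active step fails with
probability at most $\delta/(2IJ)$. There are $IJ$ steps, so the claim holds with probability at least $1-\delta$.

\paragraph{Induction along the Path.}
We show that each level $\nu$ ends with $\gap_\nu(w)\le\cE_\nu$. The initial point $0$ minimizes $F_{2^J\lambda}$, so
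it satisfies this bound at level $2^J\lambda$. Suppose the bound holds at level $2\nu$. Then
$2\nu\norm{w-\bar w}_1\le24\cE_{2\nu}$ by Lemma~\ref{lem:growth}, and \eqref{eq:scale} gives
\[
 \gap_\nu(w)\le\gap_{2\nu}(w)+\nu\norm{w-\bar w}_1\le13\cE_{2\nu}\le52K\nu^2\le2^I\nu^2 .
\]

Suppose an inner step starts with $\gap_\nu\le\max(\varepsilon,\cE_\nu)$, as the first one does. Either it is active,
or the gap is already at most $\cE_\nu$ and cannot increase. In both cases it ends with
$\gap_\nu\le\max(\varepsilon/2,\cE_\nu)$. The last step has $\varepsilon/2=\nu^2\le\cE_\nu$, which completes the
induction. Lemma~\ref{lem:growth} at $\nu=\lambda$ now gives \eqref{eq:oracle}.

\paragraph{Cost.}
Within a level, the ratios $R^2/\varepsilon=576\,\varepsilon/\nu^2$ decrease geometrically from $O(K)$ and stay above
$1$. So a level of the deterministic version uses $O((K\log^2d)^{1/3})$ gradients. A level of the stochastic version
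takes time
\[
  O\big(\log(2IJ/\delta)\,(Ind+dKb^2\log d)\big),
\]
including the evaluations of $F_\nu$. Summing over the $J$ levels and adding the cost of $\tilde X$ gives the stated
bounds.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Finding a Gaussian Null Vector}

\begin{lemma}\label{lem:null}
Let $G$ be an $(m-1)\times m$ matrix of independent standard Gaussians, with unit null vector $\omega$. Let
$1\le t\le m-3$. If a unit vector $\hat v$ is computed from $t-1$ adaptive products with $G$ or $G\tp$, then
\[
  \E\ip{\hat v}\omega^2\le\Big(1-\frac t{m-2}\Big)^{-3}-1 .
\]
\end{lemma}

\begin{proof}
Condition on the internal randomness of the algorithm, and let it compute $G\hat v$ as its $t$th product. We reveal
more than the algorithm asks for, and maintain the following description after $j$ products. There are matrices
$G_j,P_j,Q_j,M_j$, determined by what has been revealed, such that $P_j$ and $Q_j$ have orthonormal columns and
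\[
  G=G_j+P_jZ_jQ_j\tp,\qquad M_j\ker Z_j\subseteq\ker G,\qquad Q_j\tp M_j=I .
\]
Here $Z_j$ is an $(m-1-j)\times(m-j)$ standard Gaussian matrix, independent of everything revealed. Initially $Z_0=G$,
$G_0=0$ and the other matrices are identities.

The next product can be answered from one product of $Z=Z_j$ or $Z\tp$ with a unit vector. If the projected query
vanishes, we use an arbitrary unit vector. Put $r=m-1-j$. In both cases below, $P$ and $Q$ denote matrices whose columns
are orthonormal bases of $u^\perp$ and $v^\perp$. We set $Z_{j+1}=P\tp ZQ$, $P_{j+1}=P_jP$ and $Q_{j+1}=Q_jQ$.

\emph{A product $Zv$.} Write $Zv=\alpha u$ with $\norm u_2=1$, and also reveal $g=Q\tp Z\tp u\in\R^r$. By rotational
invariance, $Zv$, $g$ and $Z_{j+1}$ are independent and standard Gaussian. We have
\[
  Z=\alpha uv\tp+ug\tp Q\tp+PZ_{j+1}Q\tp .
\]
So $Q-vg\tp/\alpha$ maps $\ker Z_{j+1}$ into $\ker Z$, and we set $M_{j+1}=M_j(Q-vg\tp/\alpha)$. Since $g$ is centered
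and $\E[\norm g_2^2/\alpha^2]=r/(r-2)$, the conditional expectation of $\norm{M_{j+1}}_F^2$ is
\[
 \norm{M_jQ}_F^2+\frac r{r-2}\norm{M_jv}_2^2\le\frac r{r-2}\norm{M_j}_F^2 .
\]

\emph{A product $Z\tp u$.} Write $Z\tp u=\alpha v$ with $\norm v_2=1$, and also reveal $g=P\tp Zv$. Again $Z_{j+1}$ is
standard Gaussian and independent of what has been revealed. Now
\[
  Z=\alpha uv\tp+Pgv\tp+PZ_{j+1}Q\tp ,
\]
so $Q$ maps $\ker Z_{j+1}$ into $\ker Z$. We set $M_{j+1}=M_jQ$, which does not increase the Frobenius norm.

In both cases $Q_{j+1}\tp M_{j+1}=I$, so the description is maintained. Multiplying the factors $r/(r-2)$ gives
\[
  \E\norm{M_t}_F^2\le\frac{m(m-1)(m-2)}{(m-1-t)(m-2-t)} .
\]

Let $\omega'$ be a unit null vector of $Z_t$. Up to sign, it is uniform on the sphere of $\R^{m-t}$ and independent of
$(M_t,Q_t)$. We have $\omega=\pm M_t\omega'/\norm{M_t\omega'}_2$ and
$\norm{M_t\omega'}_2\ge\norm{Q_t\tp M_t\omega'}_2=1$. The last product ensures that $Q_t\tp\hat v=0$. Therefore
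\[
 \E\ip{\hat v}\omega^2\le\E\norm{(I-Q_tQ_t\tp)M_t\omega'}_2^2=\frac{\E\norm{M_t}_F^2}{m-t}-1
 \le\Big(\frac{m-2}{m-2-t}\Big)^3-1 .\qedhere
\]
\end{proof}

\subsection{The Hard Instance}

Choose $m$ disjoint subsets of $\{1,\dots,k\}$, each of size $\lfloor k/m\rfloor$. Let $U\in\R^{d\times m}$ have their
indicator vectors, scaled to unit length, as columns. Then $U\tp U=I$, and every row of $U$ has squared norm at most
$2m/k$.

Let $\Gamma\in\R^{m\times m}$ and $Z\in\R^{n\times d}$ be independent standard Gaussian matrices, also independent of
$\xi$. Let $G$ consist of the first $m-1$ rows of $\Gamma$, and let $g_0$ be its last row. Put
\[
 s=2000\sqrt{\gamma m},\qquad N=sU\Gamma U\tp+8\sqrt\gamma\,(I-UU\tp),\qquad X=ZN,\qquad
 \ws=3\tau U\Gamma^{-1}e_m .
\]
Given $\Gamma$, the rows of $X$ are i.i.d.\ centered Gaussian with covariance $\Sigma=N\tp N$.

\paragraph{The Design.}
We use the bound $\Pr(\sigma_{\min}(\Gamma)\le x/\sqrt m)\le2.35x$ of \cite{SST}, and the standard bound
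$\Pr(\norm\Gamma_{\rm op}>3\sqrt m)\le e^{-m/2}$. With probability at least $0.98$ we have
$\sigma_{\min}(\Gamma)\ge1/(250\sqrt m)$ and $\norm\Gamma_{\rm op}\le3\sqrt m$. On this event,
\[
 \Sigma\succeq64\gamma I,\qquad\norm\Sigma_{\rm op}\lesssim\gamma m^2,\qquad
 \Sigma_{ii}\le9ms^2\cdot\frac{2m}k+64\gamma\le\frac12 .
\]
The last inequality holds when $c$ is small enough, because $\gamma m^3\le c^3k$ and $\gamma\le2^{-8}$.

By \cite[Theorem~1]{RWY10}, there are absolute constants $c_1,c_2>0$ such that, with conditional probability at least
$1-c_1e^{-c_2n}$,
\[
 \norm{Xv}_n\ge\tfrac14\norm{\Sigma^{1/2}v}_2-9\sqrt{\max_i\Sigma_{ii}}\,\sqrt{\frac{\log d}n}\,\norm v_1
 \quad\text{for all }v .
\]
On $\mathcal C(S)$ with $|S|=k$ we have $\norm v_1\le4\sqrt k\norm v_2$. So $\mathrm{RE}(S,\gamma)$ holds for all such
$S$ when $C$ is large.

A $\chi^2$ tail bound shows that $X$ is normalized, except with probability $de^{-n/8}$. For each set of $k$
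coordinates, the corresponding columns of $N$ span a subspace of dimension at most $k\le n/4$. The restriction of $Z$ to
it has norm at most $2\sqrt n$, except with probability $e^{-n/8}$. A union bound over at most $d^k$ sets gives item~2.
For large $C$, items~1 and~2 hold together with probability at least $0.95$.

\paragraph{The Error.}
Let $\omega$ be a unit null vector of $G$. Then $\Gamma^{-1}e_m=\omega/\ip{g_0}\omega$, and $\ip{g_0}\omega$ is standard
Gaussian. Hence $\tau\le\norm{\ws}_2\le300\tau$ with probability at least $0.98$.

The response $y=3\tau sZUe_m+\xi$ does not depend on $G$. Give the algorithm $Z$, $\xi$ and $g_0$, which are
independent of $G$. Each product with $X$ or $X\tp$ can then be computed from one product with $G$ or $G\tp$.

Let $\hat v$ be a unit vector in the direction of $U\tp\hat w$, chosen arbitrarily if $U\tp\hat w=0$. Apply
Lemma~\ref{lem:null} with $t=\lfloor m/200\rfloor+1\le m/100$. It gives $\E\ip{\hat v}\omega^2\le0.035$, so
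$\ip{\hat v}\omega^2\le1/2$ with probability at least $0.93$. On this event,
\[
 \norm{\hat w-\ws}_2^2\ge\norm{U\tp\hat w-U\tp\ws}_2^2\ge\big(1-\ip{\hat v}\omega^2\big)\norm{\ws}_2^2
 \ge\tfrac12\norm{\ws}_2^2 .
\]
The failure probabilities add up to less than $1/4$.\qed

\section{Proofs of Corollaries}\label{app:cor}

\begin{lemma}\label{lem:noise}
Let $X$ be normalized and let $\xi$ have independent centered $\sigma^2$-sub-Gaussian entries. Then \eqref{eq:noise}
holds for $\lambda=16\sigma\sqrt{\log(ed/k)/n}$ with probability at least $1-(ed)^{-2}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of some $k$ columns of $X$, and let $g$ be an independent standard
Gaussian vector. Then
\[
 \E e^{\norm{\Pi\xi}_2^2/(4\sigma^2)}=\E e^{\ip\xi{\Pi g}/(\sqrt2\sigma)}\le\E e^{\norm{\Pi g}_2^2/4}\le2^{k/2}.
\]
There are at most $(ed/k)^k$ choices of $\Pi$. So all of them satisfy $\norm{\Pi\xi}_2^2\le16\sigma^2k\log(ed/k)$, except
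with probability $(ed/k)^{-2k}\le(ed)^{-2}$. On this event, every $k$-sparse $\tilde v$ satisfies
$\frac1n\ip\xi{X\tilde v}\le\frac\lambda4\sqrt k\norm{X\tilde v}_n$.

For general $v\ne0$ we use Maurey's sampling argument. Let $\tilde v$ be the average of $k$ independent copies of
$\norm v_1\operatorname{sign}(v_i)e_i$, where $i$ is drawn with probability $|v_i|/\norm v_1$. Then $\E\tilde v=v$ and
$\E\norm{X\tilde v}_n^2\le\norm{Xv}_n^2+\norm v_1^2/k$. Taking expectations over $\tilde v$ gives \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:noiseless} and~\ref{cor:minimax}]
Take $\mu=X\ws$ and $\bar w=\ws$. Then $\cE_\lambda\le\lambda^2(k/\gamma+k)\le K\lambda^2$. Condition \eqref{eq:noise}
is trivial without noise, and follows from Lemma~\ref{lem:noise} otherwise. Theorem~\ref{thm:oracle} gives
\[
 \norm{X(\hat w-\ws)}_n^2\le24K\lambda^2,\qquad\norm{\hat w-\ws}_1\le24K\lambda .
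\]
This proves everything except the $\ell_2$ bound, which follows from the inequality
\begin{equation}\label{eq:l2}
  \gamma\norm v_2^2\le\norm{Xv}_n^2+4\norm v_1^2/k\quad\text{for all }v\in\R^d .
\end{equation}
To prove \eqref{eq:l2}, let $v'$ be supported on $S$, with independent symmetric entries $\pm2\norm v_1/k$. Then
$\norm{(v+v')_S}_1\ge\norm v_1$, so $v+v'\in\mathcal C(S)$. Hence
\[
 \gamma\norm v_2^2\le\gamma\,\E\norm{v+v'}_2^2\le\E\norm{X(v+v')}_n^2\le\norm{Xv}_n^2+4\norm v_1^2/k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
The lower bound is Theorem~\ref{thm:lower}, with $m$ a small multiple of $\min\{\sqrt\rho,k^{1/3}\}$. The upper bound
$\widetilde O(k^{1/3})$ is Corollary~\ref{cor:minimax}. It remains to prove the upper bound $\widetilde O(\sqrt\rho)$.

Sorting the entries of $v$ by magnitude and grouping them in blocks of size $k$ gives
$\norm{Xv}_n\le\sqrt\rho\,(\norm v_2+\norm v_1/\sqrt k)$. So $\cL$ is $2\rho$-smooth in the norm defined by
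$\norm v_\circ^2=\norm v_2^2+\norm v_1^2/k$. Let $p=1+1/\log(2d)$. For a suitable absolute constant $C'$, the function
\[
  \Omega(v)=\tfrac12\norm v_2^2+C'\log(2d)\norm v_p^2/k
\]
is $1$-strongly convex in this norm. The accelerated proximal method of \cite{Tseng}, with prox-function
$\Omega(\cdot-w^\circ)$, returns after $T$ gradients a point $w$ with
$F_\nu(w)-F_\nu(u)\lesssim\rho\,\Omega(u-w^\circ)/T^2$ for all $u$.

Use this method as the inner solver in Algorithm~\ref{alg:path}. In an active step, \eqref{eq:active}, \eqref{eq:l2} and
$\varepsilon\lesssim K\nu^2$ give $\norm{\ws-w^\circ}_\circ^2=O(\varepsilon)$ for fixed $\gamma$. So
$T=O(\sqrt{\rho\log d})$ gradients bring the gap below $\varepsilon/2$. The induction in Appendix~\ref{app:oracle} is
unchanged, and there are $IJ$ inner steps.
\end{proof}

\section{Comparing Our Results to \cite{KOSa,KOSb}}\label{app:compare}

\paragraph{(Similarity) The exponent.}
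Minimizing $\norm{Xw-y}_n$ over an $\ell_1$ ball is an $\ell_2$--$\ell_1$ game. When the minimum is zero, the bound of
\cite{KOSb} already gives squared loss $\widetilde O(R^2/T^3)$ after $T$ products with $X$ and $X\tp$. Both approaches
alternate between optimization steps and updates of a model of the matrix.

\paragraph{(Difference) The oracle and the objective.}
Algorithm~\ref{alg:det} uses gradients only, and never multiplies by $X$ or $X\tp$ separately.
Theorem~\ref{thm:upper} bounds the excess squared loss whatever its minimum, and allows any convex penalty. We use these
last two features to treat noisy data.

\paragraph{(Difference) The exact rate.}
Charging the learned curvature to the multiplicative weights gives the factor $\log^2d$, and Theorem~\ref{thm:chain} shows
that this factor is necessary. The upper and lower bounds for games in \cite{KOSb,KS} agree up to poly-logarithmic
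factors.

\paragraph{(Difference) The hard instances.}
A hard game need not be a statistically well-posed regression problem. The instance in Theorem~\ref{thm:chain}, for
example, has repeated columns. Theorem~\ref{thm:lower} shows that the cube root persists for randomized algorithms on
Gaussian designs that satisfy RE, where the lasso is statistically optimal.

\end{document}
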